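# Completing Tensor Networks with an Unknown Diagram from poly(N) d log d Random Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of an order-$N$ tensor with $d$ indices per mode that is given by a tensor network with a Tucker wrapper. The graph of the network and its bond dimensions are unknown, and the graph may have loops. Degrees and bond dimensions are bounded, and the slices of the node tensors are random or smoothed. We prove that $O(Nd\log(Nd))$ uniformly random entries determine the graph, the bond dimensions, and every slice to any fixed accuracy, up to signs, scales and gauge. This takes polynomial time on every graph and uses no contraction of the network. If $d$ exceeds a polynomial in $N$, then $\mathrm{poly}(N)\,d\log d$ entries give exact completion, with polynomially many contractions. For trains, rings, trees and all graphs of logarithmic treewidth, the whole method runs in polynomial time. Earlier efficient guarantees for trains and rings under uniform sampling need about $d^{N/2}$ entries and a known diagram.

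## 1 Introduction

A tensor of order $N$ with $d$ indices per mode has $d^N$ entries, so for large $N$ almost none of them can be measured. A tensor network (TN), such as a tensor train (TT), a tensor ring (TR) or a projected entangled pair state (PEPS), describes the tensor by $O(Nd)$ numbers. In this setting, low-rank tensor completion (LRTC) is the problem

$$\text{find a small TN }\mathcal X\text{ with }\mathcal X(x)=\mathcal T(x)\text{ for all }x\in\Omega,$$

where $\Omega$ is a random set of positions. One hopes that $|\Omega|$ can be comparable to the number of parameters.

The known guarantees are far from this. Efficient methods use about $d^{N/2}$ entries for the Tucker [20], TT [3] and TR [13] formats, and Barak and Moitra [2] gave evidence of a computational barrier in the noisy problem. Nearly linear bounds in $d$ are known without an efficient algorithm [10], with designed samples [7, 22], and with side information [15, 21]. Polynomial dependence on $N$ is known for rank one [9]. The diagram is usually chosen by heuristic search [14]. In the different model of quantum tomography, trees can be learned [8], while the bounds of [5] for general graphs assume a known graph and grow exponentially with its width.

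Cai and Li [4] proposed to solve LRTC with a general TN inside a Tucker wrapper. They state linear convergence from $O(Nr^{N-1}d\log d)$ entries, where $r$ bounds the multilinear rank. Their statement assumes a known diagram, a suitable starting point and incoherent iterates. They close by asking how to find the diagram.

In this paper, we find the diagram and complete the tensor for random and smoothed networks of bounded degree and bond dimension, with one mode per node. No starting point is given, and nothing is assumed about the iterates.

* From $O(Nd\log(Nd))$ entries, with $d\ge\mathrm{polylog}(N)$, we recover the graph, its weights and approximate slices in polynomial time (Theorem 4.4). This includes grids, on which evaluating one entry is #P-hard in the worst case [18].
* From $\mathrm{poly}(N)\,d\log d$ entries, with $d\ge\mathrm{poly}(N)$, we complete the tensor exactly (Theorem 4.7).

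The method rests on two facts that hold on every graph. The logarithm $\log|\mathcal T(x)|$ has variance $O(N)$. Its average with a few indices fixed measures the norm of the corresponding piece of the network, up to constants independent of $N$. Neither fact requires decay of correlations.

Several ingredients are borrowed. Logarithms for magnitudes and elimination over $\mathbb F_2$ for signs solve the rank-one problem [9]. Averaging a tensor down to matrices appears in [21]. Our matrix estimator combines singular value thresholding [6] with neighborhood smoothing [23]. Our probes are analogous to anchor words [1]. Lemma 4.6 is a quantitative, linearized form of the uniqueness of injective networks up to gauge [17].

Section 2 collects definitions. Section 3 describes the algorithm, Section 4 states its guarantees, and Section 5 concludes. All proofs are in the Appendix.

**Notations.** We write $[d]=\{1,\dots,d\}$, $\Lambda=\log(Nd)$ and $\log_+=\max(\log,0)$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_{\rm op}$ is the operator norm, and $|z|_2=\|z\|/\sqrt d$ for $z\in\mathbb R^d$. The symbols $\operatorname{av}$ and $\operatorname{var}$ denote mean and variance over uniform indices, with the tensor held fixed. Positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on the parameters $r,\kappa$ of Section 4. The symbol $\mathrm{poly}$ denotes a quantity $CN^q$ with $q$ absolute. All of these may change from line to line. "W.h.p." means with probability at least $1-(Nd)^{-10}$. We count exact real operations, including logarithms, exponentials and SVDs.

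## 2 Preliminary

**Tensor Network and Graph.** Let $G$ be a simple graph on $[N]$, $N\ge2$, with integer weights $w_e\ge2$. Put $w_{uv}=1$ for a non-edge. Node $v$ carries the space $V_v=\bigotimes_{e\ni v}\mathbb R^{w_e}$, of dimension $r_v$. The contraction of tensors $a_v\in V_v$ is

$$\mathcal C(a_1,\dots,a_N)=\sum_{(l_e)\in\prod_e[w_e]}\ \prod_v a_v[(l_e)_{e\ni v}].$$

We call $l_e$ the label of $e$. Given *slices* $a_{v,i}\in V_v$ for $i\in[d]$, the network represents

$$\mathcal T(x)=\mathcal C(a_x),\qquad a_x=(a_{1,x_1},\dots,a_{N,x_N}),\quad x\in[d]^N.\tag{1}$$

In any product of bond spaces, $\mathbf o$ denotes the basis tensor whose labels all equal 1.

**Tucker Wrapper.** Let the core $\mathcal G$ be a TN on $G$, and view its node tensors as maps $\mathbf B_v:\mathbb R^{r_v}\to V_v$. Then $[\![\mathcal G;\mathbf A^{(1)},\dots,\mathbf A^{(N)}]\!]$ has the form (1), with $a_{v,i}=\mathbf B_v(\mathbf A^{(v)})^{\rm T}e_i$. Conversely, a QR factorization of each matrix of slices turns (1) into a TN with an orthonormal wrapper.

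**Blocks and Environments.** For $S\subseteq[N]$, the *block* $B_S(a)$ is the contraction of $(a_v)_{v\in S}$ along the edges inside $S$. The *environment* is $E_S(a)=B_{S^c}(a)$, and $\widehat E_S=E_S/\|E_S\|$. Both have one leg for each edge leaving $S$. Let $\mathcal C_S(a)\in\bigotimes_{v\in S}V_v$ be the form $\mathcal C$ with the arguments in $S$ left free. Then

$$\mathcal C=\langle B_S,E_S\rangle,\qquad \|B_S(a)\|\le\prod_{v\in S}\|a_v\|,\qquad \|\mathcal C_S\|=\|E_S\|\prod_{e\subseteq S}w_e^{1/2}.$$

**Gauge.** A gauge consists of invertible matrices $g_{v,e}$ with $g_{u,e}=g_{v,e}^{-\rm T}$ for $e=uv$. Applying $g_v=\bigotimes_{e\ni v}g_{v,e}$ at every node preserves $\mathcal C$. The gauge is *bounded* if all $\|g_{v,e}\|\le C$.

**Estimating a Mean.** Let $Z$ be a Euclidean random vector with $\mathbb E\|Z-\mathbb EZ\|^2\le s^2$. Then $C\Lambda(1+s^2/\tau^2)$ independent copies give $\mathbb EZ$ to within $\tau$, w.h.p. [12]. Indeed, split them into $C\Lambda$ groups. By the Chebyshev and Hoeffding inequalities, more than half of the group means lie within $\tau/3$ of $\mathbb EZ$. Return any group mean that lies within $2\tau/3$ of more than half of them. Below, "estimate" always refers to this procedure.

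## 3 Algorithm

Section 3.1 explains the idea, and Section 3.2 specifies the method.

### 3.1 Averaging Logarithms

Fix the indices in a set $S$ of bounded size. Then

$$\log|\mathcal T(x)|=\log|\langle B_S(a_x),\widehat E_S(a_x)\rangle|+\log\|E_S(a_x)\|.\tag{2}$$

The last term does not depend on $x_S$. The direction $\widehat E_S$ is rarely close to a given hyperplane. Averaging over the remaining indices therefore gives $\log\|B_S\|+O(1)$, plus a constant.

For two non-adjacent nodes, $\|B_S\|$ is the product of the norms of two slices. For two adjacent nodes it can be much smaller, because the slices can be nearly orthogonal along their common edge. The pattern of small values reveals the bond dimension. It also reveals the indices whose slices are nearly product tensors, which we call *probes*.

If every neighbor of $v$ carries a probe, then $v$ is cut off from the rest of the network. The average of (2) then gives the modulus of a known linear measurement of $a_{v,i}$. A bounded number of such measurements determines the slice up to sign. The signs satisfy a linear system over $\mathbb F_2$, and a weighted gradient method removes the remaining error.

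### 3.2 Algorithm Details

Given an accuracy $\varepsilon\in(0,1/2)$, put

$$\delta=c\varepsilon^4,\qquad\zeta=\delta^{3r},\qquad t=\zeta^{12r},\qquad\tau=t^{9r},$$

with $c$ sufficiently small. We write $\approx$ for equality up to $C\delta^{1/2}$. The $m$ samples are split into seven batches of size $n$. Lines 1 and 2 use two batches each, and Lines 5, 6 and 7 use one each. Threshold constants are fixed in the proofs, in order of appearance.

> **Algorithm 1** (completion with an unknown diagram)
>
> **Input:** samples $(x,\mathcal T(x))$ and parameters $r,\kappa,\varepsilon$.
>
> 1. Center the logarithms of the observed entries.
> 2. For each pair of modes, compute a $d\times d$ matrix $\widehat F$.
> 3. Read off the graph and its weights.
> 4. Find and calibrate probes on each edge.
> 5. Compute approximate slices $\hat a_{v,i}$.
> 6. Solve for the signs and the scale.
> 7. Refine the slices by projected gradient descent.

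**Line 1.** Estimate $\operatorname{av}\log|\mathcal T|$ by $\hat\mu$, and put $Y=\log|\mathcal T|-\hat\mu$. Estimate $\operatorname{av}[Y\mid x_v=i]$ by $h_{v,i}$, and put $Y_S(x)=Y(x)-\sum_{v\in S}h_{v,x_v}$.

**Line 2.** Let $S=\{v,u\}$. We use $i$ for indices of $v$ and $j$ for indices of $u$. Form

$$M=\frac{d^2}{n}\sum_x\operatorname{clip}(Y_S(x))\,e_{x_v}e_{x_u}^{\rm T},$$

where the sum runs over a batch and clip truncates to $[-N/\tau,N/\tau]$. Let $\Pi$ project onto the right singular vectors of $M$ with singular value at least $2C_0\tau d$. Let $U=\{j:\|\Pi e_j\|^2\le\tau^{-3}/d\}$. With the next batch, estimate in the norm $|\cdot|_2$ the row vector

$$\operatorname{av}\big[\,d\,Y_S(x)\,1_{\{x_u\in U\}}\,e_{x_u}^{\rm T}\Pi\ \big|\ x_v=i\,\big].\tag{3}$$

Apply $y\mapsto\min(e^y,C)$ to its entries, and call the result $\widetilde F_i$. Exchanging $u$ and $v$ gives vectors $\widetilde F^j$. Finally, set

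$$D(j)=\{j':|\widetilde F^j-\widetilde F^{j'}|_2\le\zeta\},\qquad\widehat F(i,j)=\frac1{|D(j)|}\sum_{j'\in D(j)}\widetilde F_i(j').$$

**Line 3.** A *frame* of size $k\le r$ is a list $(i_l,j_l)_{l\le k}$ with $\widehat F(i_l,j_l)\ge c$, and $\widehat F(i_l,j_{l'})\le C\delta$ for $l\ne l'$. Find a largest frame by enumeration. Declare its size to be $w_{uv}$.

**Line 4.** Let $e=uv$ be an edge. An index $j$ of $u$ is *$(e,l)$-pure* if $\widehat F(i_{l'},j)\le C\delta$ for all $l'\ne l$. It is a *probe for $e$* if it is $(f,1)$-pure for every other edge $f$ at $u$. The definitions at $v$ are symmetric.

For each $l$, choose $(e,l)$-pure probes $i^l$ and $j^l$. For probes $i$ and $j$, define nonnegative vectors by

$$\hat\xi_j[l]=\widehat F(i^l,j),\qquad\hat\eta_i[l]=\widehat F(i,j^l)/\widehat F(i^l,j^l).$$

Choose a probe $i^*$ with $\min_l\hat\eta_{i^*}[l]\ge c$. Call a probe $j$ *calibrated* if $\widehat F(i^*,j)\approx\langle\hat\eta_{i^*},\hat\xi_j\rangle$. Choose a calibrated $j^*$ with $\min_l\hat\xi_{j^*}[l]\ge c$, and use it in the same way to calibrate the probes at $v$.

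For $z\in Z_e=\{e_l+e_{l'}:l\le l'\le w_e\}$, let $K_{u,e}(z)$ be the set of calibrated $j$ with $\hat\xi_j\approx\ell_jz$, where $\ell_j=\|\hat\xi_j\|/\|z\|$. Define $K_{v,e}(z)$ likewise.

**Line 5.** Let $S$ consist of $v$ and its neighbors. For each $i$ and each $z=\bigotimes_{e\ni v}z_e$ with $z_e\in Z_e$, estimate

$$\operatorname{av}\Big[Y_S-\sum_{u\sim v}\log\ell_{x_u}\ \Big|\ x_v=i,\ x_u\in K_{u,uv}(z_{uv})\text{ for all }u\sim v\Big].\tag{4}$$

Let $m_i(z)$ be the exponential of this estimate. Minimize $\max_z|\langle p,z\rangle^2-m_i(z)^2|$ over $p$ in a $\delta$-net of the ball of radius $C$ in $V_v$. Return $\hat a_{v,i}=e^{h_{v,i}}p$.

**Line 6.** Divide the data by $\prod_v\|\hat a_{v,x_v}\|$, and normalize each $\hat a_{v,i}$ to unit length. With $\rho=N^{-3}$, define

$$W(x)^2=\sum_{R\subseteq[N]}\rho^{2|R|}\|\mathcal C_R(\hat a_x)\|^2.$$

This is a single contraction on $G$, with weights $w_e^2$ and node tensors $\hat a_{v,x_v}\hat a_{v,x_v}^{\rm T}+\rho^2I$. Call $x$ *certified* if $|\mathcal C(\hat a_x)|\ge cW(x)$. By elimination over $\mathbb F_2$, find signs $\hat s_{v,i}$ with

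$$\prod_v\hat s_{v,x_v}=\operatorname{sign}\big(\mathcal T(x)\,\mathcal C(\hat a_x)\big)$$

on all certified samples of the batch. Put $\widehat\Gamma=|\mathcal T(x)/\mathcal C(\hat a_x)|$ for one of them. Divide the data by $\widehat\Gamma\prod_v\hat s_{v,x_v}$.

**Line 7.** Equip families of slices with the norms $\|\Delta\|^2=\frac1d\sum_{v,i}\|\Delta_{v,i}\|^2$ and $\|\Delta\|_\infty=\max_{v,i}\|\Delta_{v,i}\|$. Starting from $\hat a$, run gradient descent with step $\alpha$ on

$$\frac1{2n}\sum_x\Big(\frac{\mathcal C(a_x)-\mathcal T(x)}{W(x)}\Big)^2.$$

After each step, project onto $\mathcal B=\{a:\|a-\hat a\|_\infty\le\nu\}$. Here $\alpha$ and $\nu$ are of the form $1/\mathrm{poly}$. At the end, absorb the factors removed in Line 6 into the slices.

## 4 Convergence Analysis

We work under the following assumptions, with known constants $r\ge2$ and $\kappa\ge1$.

**A1** The $m$ observed positions are independent and uniform in $[d]^N$, and independent of $\mathcal T$.

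**A2** The tensor has the form (1), with $r_v\le r$ for all $v$. The graph and its weights are otherwise arbitrary.

**A3** The slices are independent. Each direction $\theta_{v,i}=a_{v,i}/\|a_{v,i}\|$ has a density in $[1/\kappa,\kappa]$ with respect to the uniform law on the unit sphere of $V_v$. Also, $\mathbb E\|a_{v,i}\|^{\pm1/2}\le\kappa$.

We comment on these assumptions.

**(a)** A3 holds for an arbitrary deterministic core with a standard Gaussian wrapper, if the singular values of the maps $\mathbf B_v$ lie in a fixed compact subset of $(0,\infty)$. Gaussian wrappers are used in Example 1 of [4].

**(b)** The slices need not be identically distributed. Take any network whose slices have norm at most 1, and add independent Gaussian noise of a fixed positive variance to its entries. The result satisfies A3, with $\kappa$ depending only on $r$ and the variance.

**(c)** By A2, all degrees are at most $\log_2r$. We call $S$ *small* if $1\le|S|\le2r$. The two ends of an edge together with their neighbors form a small set.

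All lemmas in this section assume A1–A3 and

$$d\ge C\tau^{-2}\Lambda^5,\qquad m\ge C\tau^{-5}Nd\Lambda.\tag{5}$$

### 4.1 Full Observation Case

We first describe the averages that one could compute from the whole tensor.

**Lemma 4.1.** *W.h.p., the following holds whenever $|\hat\mu-\operatorname{av}\log|\mathcal T||\le1$. We have $\operatorname{var}Y\le CN$. For every small $S$ there is a function $\Phi_S$ such that, for all $x_S$,*

$$\operatorname{av}[Y\mid x_S]=\log\Phi_S(B_S(a_x))+O(\tau),\qquad\operatorname{var}[Y\mid x_S]\le CN.$$

*Moreover, $\Phi_S(\lambda B)=|\lambda|\Phi_S(B)$ and $\Phi_S(B)\asymp\|B\|$. On bounded sets, $|\Phi_S(B)-\Phi_S(B')|\le C\|B-B'\|^{1/2}$.*

The function $\Phi_S$ depends on the entire network. The algorithm never evaluates it.

### 4.2 Partial Observation Case

Put $\bar a_{v,i}=e^{-h_{v,i}}a_{v,i}$. For $S=\{v,u\}$, let $F(i,j)=\Phi_S(B_S(\bar a_{v,i},\bar a_{u,j}))$. The next lemma controls every entry of $F$, although most pairs $(i,j)$ may occur in no sample.

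**Lemma 4.2.** *W.h.p., $|\widehat F(i,j)-F(i,j)|\le\delta$ for all pairs of modes and all $i,j$.*

**Lemma 4.3.** *W.h.p., Line 3 returns the true graph and weights. Furthermore, there are a bounded gauge $g$ and numbers $\gamma_{u,e}\asymp1$ such that $|K_{u,e}(z)|\ge c\delta^rd$, and every $j\in K_{u,e}(z)$ satisfies $\ell_j\asymp1$ and*

$$g_u\bar a_{u,j}\approx\pm\gamma_{u,e}\,\ell_j\,z\otimes\mathbf o.$$

These lemmas give the first main result.

**Theorem 4.4 (diagram and slices).** *Assume A1–A3. There is an exponent $k$, at most an absolute constant times $r^3$, with the following property. If*

$$d\ge C\varepsilon^{-k}\log^5(Nd),\qquad m\ge C\varepsilon^{-k}Nd\log(Nd),$$

*then w.h.p. Lines 1–5 return the true graph, the true weights, and slices satisfying*

$$\|\hat a_{v,i}-s_{v,i}\gamma_vg_va_{v,i}\|\le\varepsilon\|\hat a_{v,i}\|\qquad\text{for all }v,i.$$

*Here $g$ is a bounded gauge, $s_{v,i}=\pm1$ and $\gamma_v\asymp1$. For fixed $r,\kappa$, the running time is polynomial in $m$ on every graph.*

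For the rest of this section, $\varepsilon=1/\mathrm{poly}$ is sufficiently small.

**Lemma 4.5.** *W.h.p., the rescaled tensor produced by Line 6 equals $\mathcal C(b_x)$ for every $x\in[d]^N$, for slices $b$ with $\|b-\hat a\|_\infty\le CN\varepsilon/\rho$.*

Let $J_a$ be the derivative of $a\mapsto(\mathcal C(a_x)/W(x))_x$, that is,

$$(J_a\Delta)(x)=\frac1{W(x)}\sum_v\langle\Delta_{v,x_v},\mathcal C_v(a_x)\rangle.$$

For linear maps $L_v$ on $V_v$, write $Lb=(L_vb_{v,i})_{v,i}$. Let $\mathcal K$ be the space of all $Lb$ with

$$L_v=\lambda_vI+\sum_{e\ni v}X_{v,e},\qquad X_{u,e}=-X_{v,e}^{\rm T}\ \ (e=uv),\qquad\sum_v\lambda_v=0,\tag{6}$$

where $X_{v,e}$ acts on the leg $e$. The maps $e^{L_v}$ form a gauge times scalars of product 1. Hence they preserve $\mathcal C$, and $J_b$ vanishes on $\mathcal K$.

**Lemma 4.6.** *W.h.p., every $\Delta$ satisfies $\operatorname{dist}(\Delta,\mathcal K)^2\le\mathrm{poly}\cdot\operatorname{av}(J_b\Delta)^2$.*

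**Theorem 4.7 (exact completion).** *Assume A1–A3. There is an exponent $k$, at most an absolute constant times $r^3$, with the following property. If*

$$d\ge CN^k,\qquad m\ge CN^k\,d\log d,$$

*then w.h.p. Algorithm 1 finds the true diagram, and its slices converge linearly to slices that represent $\mathcal T$ exactly, at all $d^N$ positions. Relative error $\mathtt{tol}$ in every slice is reached after $\mathrm{poly}\cdot\log(d/\mathtt{tol})$ iterations. For fixed $r,\kappa$, the cost is polynomially many operations and polynomially many contractions on $G$ with weights at most $r^2$.*

**Remark 1.** On a bounded-degree graph of treewidth $\mathrm{tw}$, a contraction takes time $N^{O(1)}e^{O(\mathrm{tw})}$ [16]. The whole algorithm is therefore polynomial when $\mathrm{tw}=O(\log d)$. On other graphs, a contraction is also what one performs to read a single entry of the output. The factor $d\log d$ is optimal, because every index must occur in some sample. Table 1 compares the bounds. Its rows have different hypotheses: the earlier results concern deterministic tensors, and ours assume A3.

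*Table 1. Entries used for exact recovery under uniform sampling, at fixed ranks and conditioning. In the first two rows, further factors depending on $N$ are omitted.*

| Method | Diagram | Bound for the number of entries |
|---|---|---|
| Riemannian gradient [3] | known path | $d^{N/2}\,\mathrm{polylog}\,d$ |
| Nuclear norms [13] | known cycle | $d^{\lceil N/2\rceil}\,\mathrm{polylog}\,d$ |
| Two-level ALS [4], under conditions on the start and iterates | known | $Nr^{N-1}d\log d$ |
| Gauss–Jordan [9] | no edges | $(Nd)^2\log d$ |
| Theorem 4.7 | unknown, bounded degree | $N^kd\log d$ |

**Remark 2.** Theorem 4.7 does not conflict with [2]. Assumption A3 excludes discrete instances, and the elimination in Line 6 needs correct signs. In contrast, Lines 1–5 use only conditional means and variances of $\log|\mathcal T|$. Theorem 4.4 thus remains valid under i.i.d. multiplicative noise whose log-modulus has variance $O(N)$.

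## 5 Conclusion

For random and smoothed networks, the diagram can be found from a number of entries within a logarithm of the number of parameters. Exact completion needs only a further polynomial factor in the order.

The result is theoretical. The exponent $k$ is large, and we report no experiments. We do not treat nodes without an outgoing edge, or cores whose maps $\mathbf B_v$ are singular. We also leave open whether exact completion on general graphs is possible when $d$ stays bounded as $N$ grows.

# Appendix

## A Preliminary Lemmas

We take union bounds over at most $(Nd)^C$ events. By enlarging constants, each event can be given failure probability $(Nd)^{-C'}$ for any fixed $C'$, so we leave these union bounds implicit.

We use the matrix Bernstein inequality [19, Chapter 6]. Let $X_k$ be independent $d_1\times d_2$ matrices with $\|X_k\|_{\rm op}\le L$. Suppose that $\sum\mathbb EX_kX_k^{\rm T}$ and $\sum\mathbb EX_k^{\rm T}X_k$ have operator norm at most $V$. Then

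$$\mathbb P\Big\{\Big\|\sum_k(X_k-\mathbb EX_k)\Big\|_{\rm op}\ge s\Big\}\le(d_1+d_2)\exp\Big(\frac{-s^2/2}{V+2Ls/3}\Big).$$

Let $\mathsf a_v$ have the law of $a_{v,i}$ with $i$ uniform, independently over $v$, and let $\theta_v$ be its direction. These mixtures satisfy the bounds in A3. In particular, $\mathbb E|\langle\theta_v,z\rangle|^{-1/2}\le C$ for all unit $z$. We write $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable.

**Lemma A.1.** *Let $z_1,\dots,z_k$ be independent random vectors with $\mathbb E|\langle z_j,z\rangle|^{-1/2}\le K$ for all unit $z$. Inserting them into $k$ modes of a fixed tensor $A\ne0$ gives*

$$\mathbb E\|A(z_1,\dots,z_k)\|^{-1/2}\le K^k\|A\|^{-1/2}.$$

*Proof.* For $k=1$, view $A$ as a matrix with nonzero rows $m_j$. Then $\|Az_1\|^2/\|A\|^2$ is a convex combination of the numbers $\langle m_j/\|m_j\|,z_1\rangle^2$. Apply Jensen's inequality to $s\mapsto s^{-1/4}$. For general $k$, insert the vectors one at a time. ∎

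In particular, all entries, blocks and environments are almost surely nonzero.

**Lemma A.2.** *For small $S$ and any fixed unit tensor $B$, we have $\mathbb E|\langle B,\widehat E_S(\mathsf a)\rangle|^{-1/2}\le C$.*

*Proof.* For each edge $e$ leaving $S$, let $g_e=I+U_e$. The entries of the $U_e$ are independent and uniform on $[-\frac1{2r},\frac1{2r}]$, so $\|U_e\|_{\rm op}\le1/2$. Apply $g_e$ to the leg $e$ of the endpoint outside $S$. This replaces $E_S$ by $gE_S$, where $g=\bigotimes_eg_e$.

For fixed $g$, only boundedly many directions $\theta_v$ are changed. Each is moved by a diffeomorphism of the sphere whose Jacobian is bounded above and below. By A3, the original joint law of the directions is at most $C$ times the new one. Since $\|g\|_{\rm op}\le C$,

$$\mathbb E|\langle B,\widehat E_S\rangle|^{-1/2}\le C\,\mathbb E|\langle B,g\widehat E_S\rangle|^{-1/2}.$$

Now average over $g$ with $\widehat E_S$ fixed. The expression $\langle B,g\widehat E_S\rangle$ is multilinear in the $g_e$. Its coefficient tensor is a rearrangement of $B\otimes\widehat E_S$, and so has norm 1. For a unit matrix $A$, we have $\mathbb E|\langle g_e,A\rangle|^{-1/2}\le C$, as one sees by integrating first over the entry with the largest coefficient. Lemma A.1 finishes the proof. ∎

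**Lemma A.3.** *Let $\mu=\mathbb E\log|\mathcal C(\mathsf a)|$. Then $\big\|\log|\mathcal C(\mathsf a)|-\mu\big\|_{L^p}\le Cp\sqrt N$ for $p\ge2$.*

*Proof.* Use (2) with $S=\{v\}$. The term $\log\|E_v\|$ does not depend on $\mathsf a_v$. Let $X_v$ be $\log|\langle\mathsf a_v,\widehat E_v\rangle|$ minus its mean over $\mathsf a_v$. The $v$th Doob martingale difference of $\log|\mathcal C(\mathsf a)|$ is then $\mathbb E[X_v\mid\mathsf a_1,\dots,\mathsf a_v]$.

By A3 and Cauchy–Schwarz, $\mathbb E|\langle\mathsf a_v,z\rangle|^{\pm1/4}\le C$ for all unit $z$. Hence $\mathbb E_{\mathsf a_v}e^{\lambda X_v}\le e^{C\lambda^2}$ for $|\lambda|\le c$. By Jensen's inequality, the martingale difference obeys the same bound conditionally on the past. Therefore $\mathbb Ee^{\lambda(\log|\mathcal C|-\mu)}\le e^{CN\lambda^2}$. Take $\lambda=\pm c/\sqrt N$. ∎

**Lemma A.4.** *Let $f$ depend on the nodes in $R\subseteq[N]$, and suppose $\|f(\mathsf a)\|_{L^p}\le Cp^2$ for all $p\ge2$. Under (5), w.h.p. $|\operatorname{av}f(a_x)-\mathbb Ef(\mathsf a)|\le\tau$.*

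*Proof.* We use Hoeffding's device for U-statistics [11]. Partition $[d]^R$ into the lines $\{x+(j,\dots,j)\bmod d:j\in[d]\}$. On a line $D$, the variables $X_x=f(a_x)-\mathbb Ef(a_x)$ are independent. Symmetrization and Khintchine's inequality give

$$\mathbb E\Big|\frac1d\sum_{x\in D}X_x\Big|^p\le\Big(\frac{Cp}d\Big)^{p/2}\frac1d\sum_{x\in D}\mathbb E|X_x|^p.$$

Averaging over the lines and using convexity yields $\|\operatorname{av}X_x\|_{L^p}\le Cp^{5/2}/\sqrt d$. Apply Markov's inequality with $p=C\Lambda$. ∎

For small $S$, call $y\in[d]^{S^c}$ *good for $S$* if

$$\|\mathcal C_{S\cup R}(\theta_y)\|\le(C_1N^2)^{|R|}\|\mathcal C_S(\theta_y)\|\qquad\text{for all }R\subseteq S^c.$$

**Lemma A.5.** *For a suitable $C_1$, the following hold w.h.p., for all $v$, $i$, small $S$ and $s\in(0,1]$.*

*(R1) Each ball of radius $s$ centered on the unit sphere of $V_v$ contains at least $(cs^r-\tau)d$ of the directions $\theta_{v,j}$. Also, $\operatorname{av}_j\theta_{v,j}\theta_{v,j}^{\rm T}\succeq cI$.*

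*(R2) If $v\in S$, then $\operatorname{av}[\log_+^2(s/\|B_S(\theta_x)\|)\mid x_v=i]\le C(s^{1/2}+\tau)$.*

*(R3) At least half of all $y$ are good for $S$. At least three quarters of all $y$ are good for $\{v\}$ and satisfy $|\langle\theta_{v,i},\widehat E_v(\theta_y)\rangle|\ge c$. Also, $\operatorname{av}_y1_{\{y\text{ good for }\{v\}\}}\widehat E_v\widehat E_v^{\rm T}\succeq cI$.*

*Proof.* In each case we bound an expectation and apply Lemma A.4. We condition on $a_{v,i}$ where it appears, and we treat matrices entry by entry.

For (R1), a ball has probability at least $cs^r$, and $\mathbb E\theta_v\theta_v^{\rm T}\succeq I/(\kappa r)$. The claim about balls is vacuous for $s<1/d$. For larger $s$ it suffices to take centers and radii in $1/(4d)$-nets.

For (R2), fix $\theta_{v,i}$. The block is multilinear in the other directions, with a coefficient tensor of norm at least 1. So $\mathbb E\|B_S\|^{-1/2}\le C$ by Lemma A.1. This gives the moments needed in Lemma A.4. It also gives the expectation bound $Cs^{1/2}$, since $\log_+^2y\le Cy^{1/2}$. By monotonicity, it suffices to treat dyadic $s\in[1/d,1]$.

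For (R3), the tensor $\mathcal C_S$ is obtained from $\mathcal C_{S\cup R}$ by inserting $|R|$ independent directions. By Lemma A.1 and Markov's inequality, the probability of not being good is at most

$$\sum_{R\ne\emptyset}\Big(\frac C{\sqrt{C_1}\,N}\Big)^{|R|}\le e^{C/\sqrt{C_1}}-1\le0.05.$$

For every unit $z$, Lemma A.2 gives $|\langle z,\widehat E_v\rangle|\ge c$ with probability at least $0.95$. The two events hold together with probability at least $0.9$, which gives all three expectation bounds. ∎

## B Proofs of the Main Results

### Proof of Lemma 4.1

Put $\phi(B)=\mathbb E\log|\langle B,\widehat E_S(\mathsf a)\rangle|$ and $\Psi=e^\phi$, with $\Psi(0)=0$. The function $\Psi$ is absolutely homogeneous, and Lemma A.2 gives $c\|B\|\le\Psi(B)\le\|B\|$.

Let $s=\|B-B'\|$. If $s\ge\|B'\|$, then $\Psi(B)\le2s$. Otherwise, Lemma A.2 and the inequality $\log(1+y)\le\sqrt y$ give

$$\phi(B)-\phi(B')\le\mathbb E\log\Big(1+\frac s{|\langle B',\widehat E_S\rangle|}\Big)\le C\sqrt{s/\|B'\|}.$$

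Hence $\Psi(B)-\Psi(B')\le C\sqrt{s\|B'\|}$. By symmetry, $\Psi$ is Hölder with exponent $1/2$ on bounded sets.

Next let $Z=\log(|\mathcal C|/\|E_S\|)$. By A3 and Lemma A.1, applied to $\mathcal C_S/\|E_S\|$, we have $\|Z(\mathsf a)\|_{L^p}\le Cp$. With Lemma A.3, this gives $\|\log\|E_S(\mathsf a)\|-\mu\|_{L^p}\le Cp\sqrt N$. Lemma A.4 now yields

$$|\operatorname{av}Z|\le C,\qquad\operatorname{av}(\log\|E_S\|-\mu)^2\le CN,\qquad\operatorname{av}(\log|\mathcal T|-\mu)^2\le CN.$$

Thus $\operatorname{var}Y\le CN$, and $\beta=\operatorname{av}\log\|E_S\|-\hat\mu$ is bounded. Set $\Phi_S=e^\beta\Psi$.

Fix $x_S$, condition on its slices, and write $B=B_S(a_x)$. By Lemma A.2, Lemma A.4 applies to $\log|\langle B/\|B\|,\widehat E_S\rangle|$ and to its square. Their averages are $\phi(B/\|B\|)+O(\tau)$ and $O(1)$, respectively. Substituting in (2) gives the conditional mean and variance. ∎

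From now on we fix slices for which Lemmas 4.1 and A.5 hold. Each batch is analyzed conditionally on the earlier batches. By Chernoff's bound, every conditioning event used below receives at least half its expected number of samples.

### Proof of Lemma 4.2

*Normalization.* The variances in Line 1 are at most $CN$, so its estimates have error at most $\tau$. Hence

$$\bar a_{v,i}=e^{O(\tau)}\theta_{v,i}/\Phi_{\{v\}}(\theta_{v,i}),\qquad\|\bar a_{v,i}\|\asymp1.$$

By homogeneity and (R2), every small $S\ni v$ satisfies

$$\operatorname{av}[Y_S\mid x_S]=\log\Phi_S(B_S(\bar a_x))+O(\tau),\qquad\operatorname{av}[Y_S^2\mid x_v=i]\le CN.\tag{7}$$

Call $i'$ an *$s$-twin* of $i$ if $\|\bar a_{v,i}-\bar a_{v,i'}\|\le s$. For $t^4\le s\le1$, directions within distance $cs^2$ give $s$-twins. So, by (R1), every index has at least $cs^{2r}d$ such twins. Replacing an index by an $s$-twin changes each entry of $F$ by at most $Cs^{1/2}$. Also, $0\le F\le C$.

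Let $H(i,j)=\operatorname{av}[Y_S\mid x_v=i,x_u=j]$ and $H'=\log\max(F,t)$. By (7) and (R2), their rows satisfy

$$|H_i|_2\le C,\qquad|H_i-H'_i|_2\le Ct^{1/4}.\tag{8}$$

*The projector.* We have $|y-\operatorname{clip}(y)|\le\tau y^2/N$. By (7), every row and column of $\mathbb EM-H$ has absolute sum at most $C\tau d$, so its operator norm is at most $C\tau d$. The summands of $M$ have norm at most $d^2N/(\tau n)$, and their variance parameter is at most $CNd^3/n$. Bernstein's inequality gives $\|M-H\|_{\rm op}\le C_0\tau d$, which defines $C_0$. By Weyl's inequality and $\|H\|\le Cd$,

$$\operatorname{rank}\Pi\le C\tau^{-2},\qquad\|H(I-\Pi)\|_{\rm op}\le3C_0\tau d.$$

*Every row.* If $i'$ is a $t^4$-twin of $i$, then $|H'_i-H'_{i'}|_2\le Ct$. By (8), $|H_i-H_{i'}|_2\le Ct^{1/4}$. The mean of these rows is $z^{\rm T}H$ for a vector $z$ with $\|z\|\le C(t^{8r}d)^{-1/2}$. Consequently,

$$|H_i(I-\Pi)|_2\le Ct^{1/4}+C\tau t^{-4r}\le Ct^{1/4}.$$

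The rank bound gives $|U^c|\le C\tau d$. By (8), the restriction of $H_i$ to $U^c$ has $|\cdot|_2$ norm at most $Ct^{1/4}+C\sqrt\tau\log(1/t)\le Ct^{1/4}$. The vector (3) equals $(H_i1_U)\Pi$, so it lies within $Ct^{1/4}$ of $H_i$.

By (7) and the definition of $U$, the random vector in (3) has second moment at most $CN\tau^{-3}$ in the norm $|\cdot|_2$. Condition (5) therefore allows us to estimate its mean to within $\tau$. The map $y\mapsto\min(e^y,C)$ is Lipschitz, and we choose its cap above $\max F$. Thus

$$|\widetilde F_i-F(i,\cdot)|_2\le Ct^{1/4}=C\zeta^{3r}.\tag{9}$$

The same bound holds for the columns.

*Every entry.* The set $D(j)$ contains all $c\zeta^2$-twins of $j$, so $|D(j)|\ge c\zeta^{4r}d$. Suppose that $|F(i,j)-F(i,j')|>\delta/2$ for some $i$. The difference is then at least $\delta/4$ at all $c\delta^2$-twins of $i$. Hence

$$|F(\cdot,j)-F(\cdot,j')|_2\ge c\delta^{1+2r}>2\zeta,$$

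and $j'\notin D(j)$. By (9) and Cauchy–Schwarz,

$$|\widehat F(i,j)-F(i,j)|\le\delta/2+C\zeta^{3r}\zeta^{-2r}\le\delta.\qquad∎$$

### Proof of Lemma 4.3

*The diagram.* Unfold $\bar a_{v,i}$ and $\bar a_{u,j}$ into matrices $A_i$ and $A'_j$ with $w=w_{uv}$ rows. This includes the case $w=1$. Their block is $A_i^{\rm T}A'_j$, so

$$c\|A_i^{\rm T}A'_j\|-\delta\le\widehat F(i,j)\le C\|A_i^{\rm T}A'_j\|+\delta.\tag{10}$$

By (R1), both nodes have directions within $\delta$ of $e_l\otimes\mathbf o$ for each $l\le w$. These form a frame of size $w$. This fixes the thresholds of Line 3.

Conversely, take a frame of size $k$. Apply $A_{i_l}$ and $A'_{j_l}$ to the leading left and right singular vectors of $A_{i_l}^{\rm T}A'_{j_l}$. We obtain bounded vectors $p_l,q_l\in\mathbb R^w$ with $\langle p_l,q_l\rangle\ge c$, and $|\langle p_l,q_{l'}\rangle|\le C\delta$ for $l\ne l'$. The matrix of these inner products has a bounded inverse. Hence $k\le w$, and Line 3 is correct.

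*Purity.* For $k=w$, the matrix $[p_1,\dots,p_w]$ also has a bounded inverse. Use this inverse as $g_{v,e}$, on each edge. From here on we express the slices and the functions $\Phi_S$ in the current gauge. A bounded gauge changes only the constants in Lemma 4.1 and in (10).

Now $e_l$ is the image of a bounded vector under $A_{i_l}$. The frame inequalities give $e_{l'}^{\rm T}A'_{j_l}=O(\delta)$ for $l'\ne l$. So $A'_{j_l}$ is within $O(\delta)$ of a matrix supported on row $l$, and that row has norm $\asymp1$. Using the frame inequalities again, the same holds for $A_{i_l}$. By (10), for every $j$,

$$c\|e_l^{\rm T}A'_j\|-C\delta\le\widehat F(i_l,j)\le C\|e_l^{\rm T}A'_j\|+C\delta.$$

Choose the purity threshold so that every slice within $\delta$ of being supported on label $l$ is $(e,l)$-pure. Conversely, every $(e,l)$-pure slice is within $O(\delta)$ of being so supported. The same statements hold at $v$.

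It follows that probes for $e$ satisfy

$$\bar a_{v,i}=\eta_i\otimes\mathbf o+O(\delta),\qquad\bar a_{u,j}=\xi_j\otimes\mathbf o+O(\delta).$$

Here $\eta_i$ and $\xi_j$ are the fibers along $e$ with all other labels equal to 1, and they have norm $\asymp1$. By (R1), for every line in $\mathbb R^w$, each end of $e$ has at least $c\delta^rd$ probes whose fiber is within $O(\delta)$ of that line. In the same way, the pure probes $i^l,j^l$ exist.

*Moduli.* For two probes, the block is $\langle\eta_i,\xi_j\rangle\mathbf o+O(\delta)$. Thus $\widehat F(i,j)\approx\gamma|\langle\eta_i,\xi_j\rangle|$, where $\gamma=\Phi_{\{u,v\}}(\mathbf o)\asymp1$. Also, $\eta_{i^l}=\lambda_le_l+O(\delta)$ with $|\lambda_l|\asymp1$.

We may still apply a bounded diagonal gauge on $e$ whose first entry is 1. Such a gauge changes neither $\mathbf o$ nor the fibers along other edges, so the edges can be treated separately. Use it to make all $|\lambda_l|$ equal. Then rename $\eta_i/|\lambda_1|$ as $\eta_i$, and $\gamma|\lambda_1|\xi_j$ as $\xi_j$. These two factors account for $\gamma_{v,e}$ and $\gamma_{u,e}$. We obtain

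$$\widehat F(i,j)\approx|\langle\eta_i,\xi_j\rangle|,\qquad\hat\xi_j[l]\approx|\xi_j[l]|,\qquad\hat\eta_i[l]\approx|\eta_i[l]|.$$

*Signs.* A probe near the line through $(1,\dots,1)$ shows that $i^*$ exists. A diagonal gauge of signs, with first entry 1, makes all entries of $\eta_{i^*}$ have the same sign.

For real numbers $y_l$, the quantity $\sum|y_l|-|\sum y_l|$ is twice the smaller of their total positive and negative parts. Apply this to $y_l=\eta_{i^*}[l]\,\xi_j[l]$. With a suitable tolerance, every probe whose fiber is within $O(\delta)$ of a multiple of a nonnegative vector is calibrated. Conversely, every calibrated probe satisfies $\xi_j\approx\pm\hat\xi_j$.

In particular $j^*$ exists, and the entries of $\xi_{j^*}$ have one sign and are bounded away from zero. The same argument then applies at $v$. Each $z\in Z_e$ is nonnegative, so $K_{u,e}(z)$ contains the $c\delta^rd$ probes near the line through $z$. Every member of $K_{u,e}(z)$ satisfies $\xi_j\approx\pm\ell_jz$ and $\ell_j\asymp1$. ∎

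### Proof of Theorem 4.4

We have $\tau=(c\varepsilon^4)^{324r^3}$, so the hypotheses imply (5) for a suitable $k$. Lemma 4.3 gives the diagram. We work in its gauge.

Given $x_v=i$, the event in (4) has probability at least $(c\delta^r)^r\ge\tau$. By (7), the variable in (4) has conditional second moment at most $CN/\tau$. Its mean is therefore estimated to within $\tau$.

On this event, every neighbor of $v$ is approximately a product tensor with label 1 on its other edges. An edge between two neighbors contributes the factor $\langle e_1,e_1\rangle=1$. Hence

$$B_S(\bar a_x)\approx\pm\Big(\prod_{u\sim v}\gamma_{u,uv}\ell_{x_u}\Big)\langle\bar a_{v,i},z\rangle\,\mathbf o.$$

Put $\gamma_v=\Phi_S(\mathbf o)\prod_{u\sim v}\gamma_{u,uv}\asymp1$. By Hölder continuity, at every point of the event,

$$\frac{\Phi_S(B_S(\bar a_x))}{\prod_{u\sim v}\ell_{x_u}}=\gamma_v|\langle\bar a_{v,i},z\rangle|+O(\delta^{1/4}).$$

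A geometric mean lies between the smallest and largest of its terms. So (7) gives $m_i(z)=\gamma_v|\langle\bar a_{v,i},z\rangle|+O(\delta^{1/4})$. Write $a=\gamma_v\bar a_{v,i}$. Comparing the minimizer $p$ of Line 5 with a net point near $a$, we get

$$\max_z|\langle p-a,z\rangle\langle p+a,z\rangle|\le C\delta^{1/4}.$$

We claim that $\max_z|\langle p_1,z\rangle\langle p_2,z\rangle|\ge c\|p_1\|\|p_2\|$ for all $p_1,p_2\in V_v$. The product is a quadratic form in each $z_e$, and a quadratic form is determined by its values on $Z_e$. If the maximum is zero, the product is thus the zero polynomial, so $p_1=0$ or $p_2=0$. The claim follows by compactness, since only finitely many shapes of $V_v$ are possible.

It follows that $\|p-a\|\|p+a\|\le C\delta^{1/4}$. The larger factor is at least $\|a\|\ge c$. So $p=\pm a+O(\delta^{1/4})$, and the choice $\delta=c\varepsilon^4$ gives the stated error.

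Line 3 enumerates $O(d^{2r})$ lists for each pair of modes. The net in Line 5 has $O(\delta^{-r})$ points. All other steps are averaging and linear algebra, so the running time is polynomial. ∎

### Proof of Lemma 4.5

After the normalization in Line 6, Theorem 4.4 gives

$$\mathcal T(x)=\Gamma\Big(\prod_vs_{v,x_v}\Big)\mathcal C(b_x),\qquad\|b-\hat a\|_\infty\le\varepsilon,\qquad b_{v,i}=\lambda_{v,i}g_v\theta_{v,i},$$

with $\Gamma>0$ and $|\lambda_{v,i}|\asymp1$.

*Two bounds on the weight.* By definition, $\|\mathcal C_R(\hat a_x)\|\le\rho^{-|R|}W(x)$. If $\|a-\hat a\|_\infty\le s\le\rho/N$, multilinear expansion gives, for every $x$ and $R$,

$$\|\mathcal C_R(a_x)-\mathcal C_R(\hat a_x)\|\le\big((1+s/\rho)^N-1\big)\rho^{-|R|}W(x)\le2Ns\rho^{-|R|-1}W(x).\tag{11}$$

For an upper bound on $W$, note that gauge invariance gives

$$\mathcal C_R(b_x)=\Big(\prod_{v\notin R}\lambda_{v,x_v}\Big)\Big(\bigotimes_{v\in R}g_v^{-\rm T}\Big)\mathcal C_R(\theta_x).\tag{12}$$

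Let $y$ be good for a small set $S$, and let $x=(x_S,y)$ with $x_S$ arbitrary. By (12), for all $R\subseteq[N]$,

$$\|\mathcal C_R(b_x)\|\le C\|\mathcal C_{R\cup S}(b_y)\|\le C(CN^2)^{|R|}\|\mathcal C_S(b_y)\|.$$

Expanding around $b$ gives the same bound for $\mathcal C_R(\hat a_x)$, with an extra factor $(1+CN^2\varepsilon)^N\le C$. Summing over $R$, we get

$$W(x)^2\le C(1+CN^4\rho^2)^N\|\mathcal C_S(b_y)\|^2\le C\|\mathcal C_S(b_y)\|^2.\tag{13}$$

*Certified positions.* Fix $v$ and $i$. By (R3), (12) and (13), at least three quarters of the positions with $x_v=i$ satisfy $|\mathcal C(b_x)|\ge c\|\mathcal C_v(b_x)\|\ge cW(x)$. By (11), they are certified if the threshold is small enough. Also by (11), every certified $x$ satisfies

$$\mathcal C(b_x)/\mathcal C(\hat a_x)=1+O(N\varepsilon/\rho).$$

Hence the true signs $s$ solve the system of Line 6, and $\widehat\Gamma/\Gamma=1+O(N\varepsilon/\rho)$.

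*Uniqueness of the signs.* A candidate $\hat s$ solves the system exactly when $\chi(x)=\prod_v\chi_v(x_v)$ equals 1 on all certified samples, where $\chi_v(i)=\hat s_{v,i}s_{v,i}$. Let $k$ be the largest, over $v$, of the number of indices on which $\chi_v$ takes its less frequent sign.

Suppose $k\ge1$. At a maximizing node, choose $k$ disjoint pairs $(i,i')$ of opposite sign. For each pair and at least half of all $y$, both $(i,y)$ and $(i',y)$ are certified, and one of them has $\chi=-1$. A sample therefore refutes the candidate with probability at least $k/(2d)$.

There are at most $(2(d+1))^{kN}$ candidates with this value of $k$. The probability that some candidate with $k\ge1$ survives is at most

$$\sum_{k\ge1}(2(d+1))^{kN}e^{-nk/(2d)},$$

which is small enough because $n\ge CNd\Lambda$. If $k=0$, then $\chi$ is constant, and one certified sample forces $\chi=1$. Thus $\prod_v\hat s_{v,x_v}=\prod_vs_{v,x_v}$ for all $x$.

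Finally, absorb $\Gamma/\widehat\Gamma$ into the slices $b_{1,i}$. This gives the stated bound and preserves (12) and (13). ∎

### Proof of Lemma 4.6

Put $Q(\Delta)=(\operatorname{av}(J_b\Delta)^2)^{1/2}$. This is a seminorm, and $Q(\Delta)\le\mathrm{poly}\,\|\Delta\|$ by (11). By (R1),

$$\operatorname{av}_ib_{v,i}b_{v,i}^{\rm T}\succeq cI.\tag{14}$$

*The wrapper.* By least squares, write $\Delta=Lb+\Delta^\perp$ with $\sum_i\Delta^\perp_{v,i}b_{v,i}^{\rm T}=0$ for each $v$. Fix $v$ and the indices $y$ of the other nodes. As a function of $i=x_v$, the numerator of $J_b\Delta$ is $\langle\Delta^\perp_{v,i},\mathcal C_v(b_y)\rangle$ plus a linear function of $b_{v,i}$. These two terms are orthogonal in $\mathbb R^d$. By (12), (13) and (R3),

$$Q(\Delta)^2\ge c\operatorname{av}_y1_{\{y\text{ good for }\{v\}\}}\operatorname{av}_i\frac{\langle\Delta^\perp_{v,i},\mathcal C_v(b_y)\rangle^2}{\|\mathcal C_v(b_y)\|^2}\ge c\operatorname{av}_i\|\Delta^\perp_{v,i}\|^2.$$

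Thus $\|\Delta^\perp\|\le\mathrm{poly}\,Q(\Delta)$, and $q:=Q(Lb)\le\mathrm{poly}\,Q(\Delta)$. It remains to prove $\operatorname{dist}(Lb,\mathcal K)\le\mathrm{poly}\,q$.

*The core.* The numerator of $J_b(Lb)$ is $\dot{\mathcal C}(b_x)$, where $\dot{\mathcal C}$ is the multilinear form

$$\dot{\mathcal C}(a)=\sum_{v'}\mathcal C(a_1,\dots,L_{v'}a_{v'},\dots,a_N).$$

Fix an edge $e=uv$, and let $S$ consist of $u$, $v$ and their neighbors. Write $\dot{\mathcal C}_S$ for this form with the arguments in $S$ left free. By (14), $\operatorname{av}_{x_S}\dot{\mathcal C}(b_x)^2\ge c\|\dot{\mathcal C}_S(b_y)\|^2$. By (13) and (R3), some $y$ therefore satisfies

$$\|\dot{\mathcal C}_S(b_y)\|\le Cq\,\|E_S(b_y)\|.\tag{15}$$

Evaluate $\dot{\mathcal C}_S(b_y)$ on basis tensors. This means choosing a label for each end of an edge that lies in $S$. On the edges leaving $S$, use the labels of an entry of $E_S(b_y)$ of largest modulus. On the edges inside $S$ that avoid $u$ and $v$, use label 1 at both ends. The labels on the edges at $u$ and $v$ remain free.

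Call an edge *mismatched* if its two ends have different labels. The term of a node $v'$ in $\dot{\mathcal C}$ vanishes unless $v'$ lies on every mismatched edge. Let $\pi$ and $\pi'$ denote arbitrary labels on the edges other than $e$ at $v$ and $u$. Dividing (15) by the chosen entry of $E_S$ gives three conclusions.

1. Mismatch two or more edges at $v$, and no others. Since $G$ is simple, only the term of $v$ remains. So every entry of $L_v$ whose row and column labels differ on at least two edges is $O(q)$.
2. Mismatch only $e$. For $l\ne l'$, we get
$$L_v[(l',\pi),(l,\pi)]+L_u[(l,\pi'),(l',\pi')]=O(q).$$
3. Mismatch no edge. The terms of the nodes other than $u,v$ do not depend on the label $l$ of $e$. So $L_v[(l,\pi),(l,\pi)]+L_u[(l,\pi'),(l,\pi')]$ is independent of $l$, up to $O(q)$.

Let $\mathbf 1$ denote labels that all equal 1. Define

$$\lambda_v=L_v[\mathbf 1,\mathbf 1],\qquad X_{v,e}[l',l]=L_v[(l',\mathbf 1),(l,\mathbf 1)]-\lambda_v1_{\{l=l'\}}.$$

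Conclusions 2 and 3 give $X_{v,e}+X_{u,e}^{\rm T}=O(q)$. They also give, for all $\pi$ and $l\ne l'$,

$$L_v[(l',\pi),(l,\pi)]=X_{v,e}[l',l]+O(q),$$
$$L_v[(l,\pi),(l,\pi)]-L_v[(1,\pi),(1,\pi)]=X_{v,e}[l,l]+O(q).$$

Telescope the second relation over the edges at $v$, and use conclusion 1. This yields $L_v=\lambda_vI+\sum_{e\ni v}X_{v,e}+O(q)$, which is trivial for an isolated node.

So there are maps $L'_v=L_v+O(q)$ that satisfy the first two conditions of (6). For these, $J_b(L'b)=(\sum_v\lambda_v)\,\mathcal C(b_x)/W(x)$. At least three quarters of all positions are certified, so $|\sum_v\lambda_v|\le CQ(L'b)\le\mathrm{poly}\,q$. Subtracting this sum from $\lambda_1$ gives an element of $\mathcal K$ within $\mathrm{poly}\,q$ of $Lb$. ∎

### Proof of Theorem 4.7

Restrict $J_a$ to the last batch, with the norm $(\frac1n\sum_xf(x)^2)^{1/2}$ on its range. This batch is independent of $\hat a$, $b$ and $W$.

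*The sampled derivative.* By (11), $J_b^*J_b$ is a sum of $n$ independent positive semidefinite operators of norm at most $\mathrm{poly}\cdot d/n$. Its mean has norm at most $\mathrm{poly}$, so the variance parameter is at most $\mathrm{poly}\cdot d/n$. For $n\ge\mathrm{poly}\cdot d\Lambda$, Bernstein's inequality and Lemma 4.6 give, w.h.p.,

$$\|J_b\Delta\|\ge\sigma\|\Delta\|\quad\text{for all }\Delta\perp\mathcal K,\qquad\text{where }\sigma=1/\mathrm{poly}.$$

Also w.h.p., each pair $(v,i)$ occurs in at most $2n/d$ samples. Then $\frac1n\sum_x(\sum_v\|\Delta_{v,x_v}\|)^2\le2N\|\Delta\|^2$.

Let $\varepsilon'=CN\varepsilon/\rho$ be the bound of Lemma 4.5, and suppose $\varepsilon'\le\nu\le\rho/N$. By (11), every $a\in\mathcal B$ satisfies

$$\|J_a\|_{\rm op}\le\mathrm{poly},\qquad\|J_a-J_b\|_{\rm op}\le\mathrm{poly}\cdot\nu.\tag{16}$$

These polynomials and $\sigma$ do not depend on $\nu$ or $\varepsilon$. Choose $\alpha=1/\mathrm{poly}$ with $\alpha\|J_b\|_{\rm op}^2\le1$. We choose $\nu$ next and $\varepsilon$ last.

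*The iteration.* Let $a^j$ be the iterates, with $a^0=\hat a$. We construct $b^j\in\mathcal B$ that represent the rescaled tensor exactly, with $b^0=b$, such that $D_j=\|a^j-b^j\|$ satisfies

$$D_{j+1}\le(1-\alpha\sigma^2/2)D_j.\tag{17}$$

The residual vanishes at $b^j$. Integrate the derivative along the segment from $b^j$ to $a^j$, which lies in $\mathcal B$. By (16), the next point before projection is

$$\tilde a=b^j+(I-\alpha J_b^*J_b)(a^j-b^j)+O(\mathrm{poly}\cdot\nu D_j).$$

Write $a^j-b^j=Lb+\Delta$, with $L$ as in (6) and $\Delta\perp\mathcal K$. By (14), $(\sum_v\|L_v\|^2)^{1/2}\le CD_j$. Define $b^{j+1}_{v,i}=e^{L_v}b^j_{v,i}$. These slices again represent the tensor exactly. Since $\|b^j-b\|_\infty\le2\nu$ and $D_j\le2\sqrt N\nu$,

$$b^{j+1}=b^j+Lb+O(\mathrm{poly}\cdot\nu D_j),\qquad\|b^{j+1}-b^j\|_\infty\le CD_j.$$

Because $J_b(Lb)=0$, it follows that

$$\|\tilde a-b^{j+1}\|\le(1-\alpha\sigma^2+\mathrm{poly}\cdot\nu)D_j\le(1-\alpha\sigma^2/2)D_j,$$

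for a sufficiently small $\nu=1/\mathrm{poly}$. Moreover, by the induction hypothesis,

$$\|b^{j+1}-\hat a\|_\infty\le\varepsilon'+C\sum_{i\le j}D_i\le\varepsilon'+\frac{C\sqrt N\,\varepsilon'}{\alpha\sigma^2}\le\nu,$$

for a sufficiently small $\varepsilon=1/\mathrm{poly}$. Thus $b^{j+1}\in\mathcal B$. Projection onto the convex set $\mathcal B$ does not increase the distance to $b^{j+1}$, which proves (17).

*Conclusion.* The sequence $b^j$ is Cauchy, and its limit $b^\infty$ represents the rescaled tensor exactly. Furthermore,

$$\|a^j-b^\infty\|_\infty\le\mathrm{poly}\cdot\sqrt d\,(1-\alpha\sigma^2/2)^j.$$

All slices of $b^\infty$ have norm $\asymp1$, and undoing Line 6 preserves relative errors. This gives the number of iterations. Each gradient needs $O(nN)$ contractions, and the weights need $n$ contractions in total.

Finally, $\varepsilon=cN^{-q}$ with $q$ absolute. Hence (5) and $n\ge\mathrm{poly}\cdot d\Lambda$ follow from $d\ge CN^k$ and $m\ge CN^kd\log d$, with $k$ an absolute constant times $r^3$. ∎
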